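# Nodal domains of Gaussian random fields on the product of spheres: Connectedness and a bandwidth threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian spherical harmonic of high degree has many nodal domains. We prove that the opposite holds on the product of two spheres of dimensions $d_1,d_2\ge2$. The Gaussian harmonic of bidegree $\mathbf k=(k_1,k_2)$, with $k_1,k_2\ge1$, has exactly two nodal domains outside an event of probability $O(|\mathbf k|^{-A})$, for every $A>0$. Hence, almost surely, all but finitely many of the non-zero Karhunen-Loève components of an isotropic Gaussian field that depend on both variables have a connected nodal set. We also determine how much bandwidth this phenomenon tolerates. If the angular power spectrum is constant on the square $[k,k+k^\beta]^2$ and zero elsewhere, with $0<\beta<1$, the mean number of nodal domains is $2+k^{n-\gamma(1-\beta)+o(1)}$, where $n=d_1+d_2$ and $\gamma=(n+1)(n+2)/2$. On $\mathbb S^2\times\mathbb S^2$ the threshold is $\beta=11/15$.

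**MSC2020 subject classifications:** Primary 60G60; secondary 60G15, 58J50, 60K35.

**Keywords and phrases:** Excursion sets, Karhunen-Loève expansion, nodal domains, product of spheres, random eigenfunctions, sprinkling.

## 1. Introduction

This paper counts the nodal domains of the random harmonics from which isotropic Gaussian fields on the product of spheres are built.

Such fields serve as models for global, seasonal and directional data. Alegría et al. (2024) related their regularity and their approximation to the angular power spectrum, through an expansion of Karhunen-Loève type. Alegría et al. (2026) showed that every mean square continuous isotropic field has this expansion. In both works the theory on the product runs parallel to the theory on one sphere. We ask about the geometry of the sample paths: into how many connected regions does the sign of the field divide the domain? Here the parallel breaks down.

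On $\mathbb S^d$, $d\ge2$, a Gaussian harmonic of degree $k$ has of the order of $k^d$ nodal domains (Nazarov and Sodin, 2009, 2016). Harmonics with two or three domains exist (Stern, 1925; Lewy, 1977), but they are exceptional. On the product one might expect $k_1^{d_1}k_2^{d_2}$ domains, which is the order for the product of two random harmonics. We show that a typical element of the same space has two.

The closest results rest on a circle action. Jung and Zelditch (2020, 2021) proved that eigenfunctions of a single non-zero weight on certain circle bundles have two nodal domains, by a monodromy argument in the fibres. That argument settles the case in which one of our factors is a circle, and it gives an almost sure statement. When both dimensions are at least two, the almost sure statement is false in general (Remark 3.4), so a probabilistic argument is needed. Kurlberg and Wigman (2018) studied planar fields whose density of nodal domains vanishes, and Nicolaescu (2010) counted critical points of random functions on products of spheres.

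Our question is also one of uniqueness in percolation. The classical proofs, such as that of Aizenman et al. (1987), modify the configuration locally, which is impossible for an analytic field. Severo (2023) overcame this for the unbounded components of a class of smooth fields that includes the Bargmann-Fock field. The fields considered here have slowly decaying, oscillating correlations, and we have to exclude every additional component, whatever its size.

The *contributions* of this work are the following.

(a) For $d_1,d_2\ge2$ and $k_1,k_2\ge1$, the Gaussian harmonic has *exactly two nodal domains*, with a failure probability smaller than any power of $|\mathbf k|$ (Theorem 3.1).

(b) When the squared ratio of the radii is irrational, almost every *orthonormal basis of Laplace eigenfunctions* has a subsequence of density one with two nodal domains (Corollary 3.3).

(c) For high degree in the first factor, the second factor may carry *any Hölder continuous correlation that decays at a polynomial rate on average* (Theorem 4.1). This covers spherical harmonics evolving in time.

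(d) For spectra that are flat on a square, we find the exponent of the *mean number of nodal domains*, and with it the bandwidth at which additional domains appear (Theorem 5.1).

The proof combines two observations. First, a nodal domain of an eigenfunction cannot shrink to a point. As the second variable moves, domains may merge or split, but they are neither created nor destroyed. Second, resampling the field on one slice forces a fixed fraction of the components to merge, while changing the field very little on average. Lowering the level slightly must therefore merge components at a high rate. Reducing the number of components by sprinkling is a known idea in percolation; see Benjamini and Tassion (2017). Our resampling path is the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

Section 2 introduces the fields. Section 3 contains (a) and (b), and Sections 4 and 5 contain (c) and (d). Section 6 lists open questions. All proofs are in the Appendix.

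*Notation:* Positive constants, which may change from line to line, are denoted by $c$. We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The normalized volume of a subset $E$ of a sphere is $|E|$.

## 2. Gaussian harmonics on the product of spheres

Let $\mathcal H_k(d)$ be the space of real spherical harmonics of degree $k$ on $\mathbb S^d$, and let $D_k(d)$ be its dimension. Its elements satisfy $\Delta f=-\lambda_kf$, with $\lambda_k=k(k+d-1)$. We denote by $c_k(d;\cdot)$, or simply $c_k$, the associated Gegenbauer or Chebyshev polynomial, normalized by $c_k(1)=1$. With respect to the normalized volume,

$$\int_{\mathbb S^d}c_k(\langle x,x'\rangle)^2\,dx'=D_k(d)^{-1}.\tag{2.1}$$

Set $\mathbb T^{d_1,d_2}:=\mathbb S^{d_1}\times\mathbb S^{d_2}$. The *Gaussian harmonic of bidegree* $\mathbf k=(k_1,k_2)$ is the centred Gaussian field $Z_{\mathbf k}$ with covariance

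$$\mathbb E\big(Z_{\mathbf k}(x,y)Z_{\mathbf k}(x',y')\big)=c_{k_1}(d_1;\langle x,x'\rangle)\,c_{k_2}(d_2;\langle y,y'\rangle).$$

Up to a constant factor, it is the standard Gaussian vector of $\mathcal H_{k_1}(d_1)\otimes\mathcal H_{k_2}(d_2)$. The Karhunen-Loève expansion of a centred, mean square continuous, isotropic Gaussian field can be written as

$$Z=\sum_{\mathbf k\in\mathbb N_0^2}\sqrt{v_{\mathbf k}}\,Z_{\mathbf k},\tag{2.2}$$

with independent $Z_{\mathbf k}$ and summable $v_{\mathbf k}\ge0$. The angular power spectrum of Alegría et al. (2024) is proportional to $v_{\mathbf k}/(D_{k_1}(d_1)D_{k_2}(d_2))$.

A *nodal domain* of a continuous function $u$ is a connected component of $\{u\neq0\}$, and $\mathcal N(u)$ is their number. The *nodal set* is $\{u=0\}$. The function $u(\cdot,y)$ is called the *slice* at $y$.

## 3. Nodal domains of the Karhunen-Loève components

If $k_1=0$ or $k_2=0$, then $Z_{\mathbf k}$ is a harmonic on a single sphere. Our main result concerns all the other bidegrees.

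**Theorem 3.1.** *Let $d_1,d_2\ge2$. For every $A>0$ there is a constant $c=c(A,d_1,d_2)$ such that*

$$\mathbb P\big(\mathcal N(Z_{\mathbf k})\ne2\big)\le c\,|\mathbf k|^{-A},\qquad\text{for every }\mathbf k\in\mathbb N^2.$$

*Almost surely on the event $\mathcal N(Z_{\mathbf k})=2$, the nodal set is a connected smooth hypersurface.*

No relation between $k_1$ and $k_2$ is assumed. For completeness we record the remaining products. Part (i) follows the argument of Jung and Zelditch (2020), and for part (ii) see Helffer and Hoffmann-Ostenhof (2014).

**Proposition 3.2.** *Let $d_1=1$ and $\mathbf k\in\mathbb N^2$. Almost surely,*

(i) *$\mathcal N(Z_{\mathbf k})=2$ if $d_2\ge2$;*

(ii) *$\mathcal N(Z_{\mathbf k})=2\gcd(k_1,k_2)$ if $d_2=1$.*

**Corollary 3.3.** *Let $(d_1,d_2)\neq(1,1)$.*

(i) *For any field of the form (2.2), almost surely all but finitely many of the non-zero terms with $\mathbf k\in\mathbb N^2$ have exactly two nodal domains.*

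(ii) *Give the spheres radii $1$ and $r$, with $r^2$ irrational. Choose an orthonormal basis of each Laplace eigenspace according to Haar measure. Almost surely, all but finitely many of the basis functions that depend on both variables have exactly two nodal domains. These functions have density one in the basis, ordered by eigenvalue.*

**Remark 3.4.** The exceptional event in Theorem 3.1 can have positive probability. Let $d_1=d_2\ge2$ and $k_1=k_2=k\ge2$. The function $c_k(\langle x,y\rangle)$ belongs to $\mathcal H_k\otimes\mathcal H_k$, has $k+1$ nodal domains, and has $0$ as a regular value. All nearby harmonics therefore have $k+1$ nodal domains too.

## 4. A general second factor

The mechanism behind Theorem 3.1 uses the eigenvalue equation in one variable only, and it tolerates a small error in that equation.

Fix $d\ge2$ and a compact connected Riemannian manifold $Y$, with or without boundary. Let $u$ be a continuous centred Gaussian field on $\mathbb S^d\times Y$ with covariance $K(x,x')R(y,y')$, where $R(y,y)=1$ and

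$$K(x,x')=\sum_{j=k}^{k+w}a_jc_j(\langle x,x'\rangle),\qquad a_j\ge0,\quad\sum_ja_j=1.\tag{4.1}$$

We assume that, for some $\varepsilon\in(0,1]$ and $\Lambda\ge k$:

(A1) $w/k\le\Lambda^{-\varepsilon}$;

(A2) $1-R(y,y')\le2(\Lambda\operatorname{dist}(y,y'))^{\varepsilon}$ for all $y,y'\in Y$;

(A3) there is a probability measure $\nu$ on $Y$ with $\sup_y\int|R(y,y')|\,\nu(dy')\le\Lambda^{-\varepsilon}$.

The error in the eigenvalue equation is measured by

$$\eta(u):=\|u+\lambda_k^{-1}\Delta_xu\|_\infty,$$

which vanishes when $w=0$.

**Theorem 4.1.** *For every $A>0$ there is $k_0=k_0(A,\varepsilon,d,Y)$ with the following property. If $k\ge k_0$ and* (A1)–(A3) *hold, then with probability at least $1-\Lambda^{-A}$ the field $u$ has exactly one positive and exactly one negative nodal domain on which $\sup|u|>\eta(u)$. In particular, if $w=0$, then $\mathbb P(\mathcal N(u)=2)\ge1-\Lambda^{-A}$.*

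The next consequence covers the exponential time correlation used in the data analyses of Alegría et al. (2024).

**Corollary 4.2.** *Let $d\ge2$, $a\in(0,1)$ and $b>0$. Let $\rho$ be a correlation function on $\mathbb R$ with $1-\rho(t)\le c|t|^a$ and $|\rho(t)|\le c|t|^{-a}$. If $T\ge k^b$, the centred Gaussian field on $\mathbb S^d\times[0,T]$ with covariance $c_k(\langle x,x'\rangle)\rho(t-t')$ has exactly two nodal domains with probability tending to one as $k\to\infty$.*

Thus the many domains seen at each instant are connected through time into a single domain of each sign.

## 5. The bandwidth threshold

We return to $\mathbb T^{d_1,d_2}$ and let the spectrum spread out. Let $u_{k,w}$ be the isotropic Gaussian field of unit variance whose angular power spectrum is constant on $\{k,\dots,k+w\}^2$ and zero elsewhere.

**Theorem 5.1.** *Let $d_1,d_2\ge2$, $n=d_1+d_2$ and $\gamma=(n+1)(n+2)/2$. Fix $\beta\in(0,1)$ and let $w=\lfloor k^\beta\rfloor$. Then*

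$$\mathbb E\,\mathcal N(u_{k,w})-2=k^{\,n-\gamma(1-\beta)+o(1)},\qquad k\to\infty.$$

*Consequently, $\mathbb P(\mathcal N(u_{k,w})=2)\to1$ if $\beta<1-n/\gamma$, and $\mathbb E\,\mathcal N(u_{k,w})\to\infty$ if $\beta>1-n/\gamma$.*

**Remark 5.2.** (a) As $\beta\uparrow1$, the exponent tends to $n$, which corresponds to the volume law of Nazarov and Sodin (2016).

(b) The additional domains that give the lower bound are small bubbles. Up to factors $k^{o(1)}$, they are $w/k$ wavelengths wide and have height $(w/k)^3$.

## 6. Final remarks

Several questions remain open. We do not know the true order of the exceptional probability in Theorem 3.1. Above the threshold, Theorem 5.1 concerns only the mean, and a Poisson limit at the threshold is plausible. When the squared ratio of the radii is rational, an eigenspace can contain several bidegrees, and our results do not describe its random elements. Finally, the proof uses the compactness of the slices, so it does not settle the corresponding question for the scaling limit on $\mathbb R^{d_1}\times\mathbb R^{d_2}$.

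## 7. Appendix

We first prove Theorem 4.1 and then deduce the other results. The counts and choices made below can be expressed through a countable dense set of points, so they are measurable.

### 7.1. Auxiliary estimates

Let $d\ge2$, and let $\xi$ be the first coordinate of a uniform point of $\mathbb S^{d-1}$. Laplace's formula (Szegő, 1939) reads

$$c_j(\cos\theta)=\mathbb E(\cos\theta+i\xi\sin\theta)^j.$$

This formula and Bernstein's inequality give, respectively,

$$|c_j(\cos\theta)-c_k(\cos\theta)|\le|j-k|\,\theta,\qquad1-c_j(\cos\theta)\le j^2\theta^2/2.\tag{7.1}$$

Write $\lambda:=\lambda_k$ and $\varrho:=\lambda^{-1/2}$. As $k\to\infty$, locally uniformly in $r$,

$$c_k(\cos(r\varrho))\longrightarrow\Phi(r):=\mathbb E\cos(r\xi).\tag{7.2}$$

By (7.1), the kernels (4.1) have the same scaling limit, uniformly under (A1).

The function $\Phi$ is a normalized Bessel function. It is even and entire, it tends to $0$ at infinity, and it changes sign. We fix $r_*>0$ with $\Phi(r_*)<0$ and set

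$$L:=r_*+1,\qquad\kappa:=10/|\Phi(r_*)|\ge10.$$

We denote by $B(x)$ the ball of radius $\varrho/3$ about $x\in\mathbb S^d$.

We use the following consequence of Dudley's bound and the Borell-TIS inequality (Adler and Taylor, 2007). Suppose that a continuous centred Gaussian process $X$ has variance at most $v^2$, with $\Lambda^{-c}\le v\le c$. Suppose also that its index set is covered by $(\Lambda/r)^c$ balls of radius $r$ in the canonical metric, for all $r\in(0,1)$. Then, for all fixed $a,A>0$,

$$\mathbb P\big(\sup|X|>v\Lambda^a\big)=O(\Lambda^{-A}).\tag{7.3}$$

The first lemma says that a domain cannot be thin near its highest point. For nodal domains of exact eigenfunctions this is known; see Georgiev and Mukherjee (2018).

**Lemma 7.1.** *Let $f$ be smooth on $\mathbb S^d$, with $|f+\lambda^{-1}\Delta f|\le\eta$. Let $t\ge0$, and let $U$ be a component of $\{f>t\}$ on which $f$ attains its maximum $m$ at $x$. If $m>\max(2t,\eta)$, then $|U\cap B(x)|\ge\frac34|B(x)|$.*

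*Proof.* On $U$ we have $\Delta f\ge-2\lambda m$. Let $\phi$ be smooth and convex, with $0\le\phi'\le1$, and zero on a neighbourhood of $(-\infty,0]$. Then $v:=\phi(f-t)\mathbf 1_U$ is smooth and $\Delta v\ge-2\lambda m$.

For $\theta\le\pi/2$, the volume of a ball of radius $\theta$ is at most $\theta$ times the area of its boundary. By the divergence theorem, the mean of $v$ over the sphere of radius $\theta$ about $x$ is therefore at least $v(x)-\lambda m\theta^2$. Letting $\phi$ tend to the positive part, we find that the mean of $(f-t)\mathbf 1_U$ over $B(x)$ is at least

$$m-t-\tfrac m9\ge\tfrac79(m-t).$$

Since $(f-t)\mathbf 1_U\le(m-t)\mathbf 1_U$, the claim follows. $\square$

**Lemma 7.2.** *Let $f$ be a centred Gaussian field with covariance (4.1), and assume* (A1).

(α) *For every $q\in\mathbb N$ there is $C_q$ such that, for large $k$, all $x$ and all $s>0$,*

$$\mathbb P\Big(\big|\{|f|\le s\}\cap B(x)\big|\ge\tfrac12|B(x)|\Big)\le C_qs^q.$$

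(β) *There is $p=p(d)>0$ such that, for large $k$ and every geodesic segment of length at most $2L\varrho$, the probability that $f>1$ on the segment is at least $p$.*

*Proof.* (α) The function $\det(\Phi(|z_i-z_j|))_{i,j\le q}$ is analytic on $(\mathbb R^d)^q$, and it is close to $1$ when the points are far apart. It is therefore positive almost everywhere. By (7.2) there is $b>0$ such that, for large $k$, the set

$$\mathcal T:=\{(x_1,\dots,x_q)\in B(x)^q:\det(K(x_i,x_j))\ge b\}$$

has relative measure at least $1-2^{-q-1}$ in $B(x)^q$.

On the event in (α), the tuples of $\mathcal T$ with $|f(x_i)|\le s$ for all $i$ have relative measure at least $2^{-q-1}$. By the bound on the Gaussian density, the expectation of that relative measure is at most $b^{-1/2}s^q$. Markov's inequality proves (α).

(β) By isotropy it suffices to treat one segment of length $2L\varrho$. After rescaling, the restriction of $f$ converges in law in $C[0,2L]$ to the stationary process with covariance $\Phi$; tightness follows from (7.1). The Cameron-Martin space of the limit contains the functions

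$$s\mapsto2\,\mathbb E\big(\cos(s\xi)\,\big|\,|\xi|<r\big),\qquad r>0,$$

which tend uniformly to $2$ as $r\to0$. The open set of functions exceeding $1$ thus has positive limiting probability, and the portmanteau theorem applies. $\square$

### 7.2. Proofs of the results in Section 4

Throughout this subsection $k$, and hence $\Lambda$, is large, and

$$\delta:=\Lambda^{-\varepsilon/4}.$$

Let $\mathcal Af(x)$ be the mean of $f$ over the sphere of radius $r_*\varrho$ about $x$. By the Funk-Hecke formula, $\mathcal A$ acts on $\mathcal H_j(d)$ as multiplication by $c_j(\cos(r_*\varrho))$. We let $\mathcal A$ act on the first variable of $u$.

We write $u\in\mathcal G$ if the following conditions hold:

(G1) $|u|\le1/\delta$;

(G2) $\eta(u)\le\delta$ and $|\mathcal Au-c_k(\cos(r_*\varrho))u|\le\delta$;

(G3) $\big|\{|u(\cdot,y)|\le\kappa\delta\}\cap B(x)\big|<\frac34|B(x)|$ for all $(x,y)$.

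**Lemma 7.3.** *For every $A'>0$ and all sufficiently large $k$, we have $\mathbb P(u\notin\mathcal G)\le\Lambda^{-A'}$.*

*Proof.* The covering condition in (7.3) holds by (7.1) and (A2). The two error fields in (G2) have variance at most $c(w/k)^2\le c\Lambda^{-2\varepsilon}$. Thus (7.3) gives (G1) and (G2) outside an event of negligible probability. In the same way, (A2) and (7.3) give

$$|u(x,y)-u(x,y')|\le\delta\quad\text{whenever}\quad\operatorname{dist}(y,y')\le\Lambda^{-4}.$$

Take a $\Lambda^{-4}$-net of $Y$. Take also a net of $\mathbb S^d$, of mesh a small multiple of $\varrho$, so that each $x$ has a net point $x'$ with $|B(x)\setminus B(x')|\le\frac14|B(x)|$. If (G3) fails and the last display holds, the event of Lemma 7.2(α) occurs with $s=(\kappa+1)\delta$ at some pair of net points. There are at most $\Lambda^c$ pairs, where $c$ depends only on $d$ and $Y$. It remains to take $q$ large. $\square$

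A *level function* is a continuous map $t:Y\to[0,\delta]$. A component of $\{(x,y):u(x,y)>t(y)\}$ is called *essential* if it contains a point where $u>4\delta$. Let $N_t(u)$ be the number of essential components.

If $t'\le t$, inclusion maps the essential components at level $t$ onto those at level $t'$. In particular, $N_{t'}(u)\le N_t(u)$.

**Lemma 7.4.** *Let $u\in\mathcal G$, let $t$ be a level function, and let $y\in Y$.*

(α) *If the maximum of $u(\cdot,y)$ on a component of $\{u(\cdot,y)>t(y)\}$ exceeds $\max(2t(y),\eta(u))$, then it exceeds $8\delta$, and the component has volume at least $ck^{-d}$.*

(β) *Every open ball of radius $L\varrho$ in $\mathbb S^d$ contains a point $x$ with $u(x,y)>4\delta$.*

(γ) *Every essential component contains a point $(x,y)$ with $u(x,y)>8\delta$. Moreover, $1\le N_t(u)\le ck^d$.*

*Proof.* Write $f:=u(\cdot,y)$.

(α) Let $m$ be the maximum. By Lemma 7.1, the component fills three quarters of a ball $B(x)$, and $0<f\le m$ on that part. Condition (G3) gives $m>\kappa\delta$.

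(β) Suppose that $f\le4\delta$ on the ball of radius $L\varrho$ about $x$. On $B(x)$ we then have $\mathcal Af\le4\delta$, and so $c_k(\cos(r_*\varrho))f\le5\delta$ by (G2). By (7.2), $c_k(\cos(r_*\varrho))\le\Phi(r_*)/2<0$. It follows that $|f|\le\kappa\delta$ on $B(x)$, which contradicts (G3).

(γ) Let $U$ be essential, and let $P$ be the set of $y'$ for which $U$ contains a point $(x,y')$ with $u>4\delta$. This set is open and non-empty. By (α), over every $y'\in P$ the component $U$ contains a point with $u>8\delta$. A limit of such points satisfies $u\ge8\delta>t$, so it also lies in $U$. Hence $P$ is closed, and $P=Y$. The upper bound on $N_t$ follows from the volume bound in (α), and the lower bound from (β). $\square$

We now come to the main step. Define

$$\psi(t):=\mathbb E\big[(N_t(u)-1)\mathbf 1_{\{u\in\mathcal G\}}\big].$$

**Lemma 7.5.** *Let $y\in Y$ and $M\in\mathbb N$, and set*

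$$\sigma(y'):=\frac{\pi}{M\delta}\,|R(y',y)|.$$

*For every level function $t\ge\sigma$,*

$$\psi(t-\sigma)\le\Big(1-\frac pM\Big)\psi(t)+ck^d\,\mathbb P(u\notin\mathcal G).$$

*Proof. Step 1: resampling one slice.* Let $f:=u(\cdot,y)$, and let $g$ be a copy of $f$ independent of $u$. For $j=0,\dots,M$, put $\tau_j:=\pi j/(2M)$ and

$$f_j:=f\cos\tau_j+g\sin\tau_j,\qquad u_j(x,y'):=u(x,y')+\big(f_j(x)-f(x)\big)R(y',y).$$

Because the covariance is a product, the field $u(x,y')-f(x)R(y',y)$ is independent of $f$. Hence each $u_j$ has the law of $u$. Also, $u_0=u$ and $u_j(\cdot,y)=f_j$.

Let $\mathcal G_*$ be the event that $u_0,\dots,u_M$ all belong to $\mathcal G$. On $\mathcal G_*$ we have $|f|,|g|\le1/\delta$, and therefore

$$|u_{j+1}-u_j|\le\sigma\le\delta.\tag{7.4}$$

*Step 2: a tree of neighbouring components.* Suppose that $u\in\mathcal G$. Declare two essential components of $\{u>t\}$ adjacent if they contain points $(a,y)$ and $(b,y)$, respectively, with

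$$f(a)>4\delta,\qquad f(b)>4\delta,\qquad\operatorname{dist}(a,b)\le2L\varrho.$$

By Lemma 7.4(β), the open balls of radius $L\varrho$ centred in $\{f>4\delta\}$ cover $\mathbb S^d$. By Lemma 7.4(γ), every essential component contributes such a ball. Since $\mathbb S^d$ is connected, the adjacency graph is connected.

Choose a spanning tree, and a pair $(a_e,b_e)$ as above for each of its $N_t(u)-1$ edges $e$. These choices depend on $u$ only. Call $e$ *forced* if $g>1$ on the geodesic segment from $a_e$ to $b_e$. Let $F$ be the number of forced edges, with $F:=0$ if $u\notin\mathcal G$. Lemma 7.2(β) and the independence of $g$ and $u$ give

$$\mathbb EF\ge p\,\psi(t).\tag{7.5}$$

*Step 3: counting mergers.* We claim that, on $\mathcal G_*$,

$$F\le\sum_{j=0}^{M-1}\big(N_t(u_j)-N_{t-\sigma}(u_j)\big).\tag{7.6}$$

Let $V_j$ be the vector space of real functions on the set of essential components of $\{u_j>t\}$. Let $W_j\subset V_j$ consist of the functions that take equal values on components lying in the same component of $\{u_j>t-\sigma\}$. The codimension of $W_j$ is the $j$-th term of (7.6).

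By (7.4), an essential component of $\{u_{j+1}>t\}$ is contained in $\{u_j>t-\sigma\}$. By Lemma 7.4(γ), it has a point where $u_{j+1}>8\delta$, and there $u_j>7\delta$. It therefore lies in an essential component of $\{u_j>t-\sigma\}$. This inclusion defines a linear map $T_j:W_j\to V_{j+1}$. If both $u_j$ and $u_{j+1}$ exceed $4\delta$ at a point $z$, then $T_j\chi$ and $\chi$ take the same value on the components containing $z$.

Let $W\subset V_0$ be the space of those $\chi_0$ for which the recursion $\chi_{j+1}:=T_j\chi_j$ is defined up to $\chi_M$. The codimension of $W$ is at most the right-hand side of (7.6).

Now let $e$ be forced and $\chi_0\in W$. For $x\in\{a_e,b_e\}$ and every $j$,

$$f_j(x)>4\delta(\cos\tau_j+\sin\tau_j)\ge4\delta.$$

The value of $\chi_j$ at $(x,y)$ is thus independent of $j$. At time $M$ the slice equals $g$, so $(a_e,y)$ and $(b_e,y)$ belong to the same component of $\{u_M>t\}$. Hence $\chi_0$ takes the same value at both ends of $e$. The conditions imposed by distinct edges of a tree are linearly independent, so $W$ has codimension at least $F$. This proves (7.6).

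*Step 4: expectations.* The terms of (7.6) are non-negative, and $F\le ck^d$ always. Since each $u_j$ has the law of $u$, (7.5) and (7.6) yield

$$p\,\psi(t)\le M\big(\psi(t)-\psi(t-\sigma)\big)+ck^dM\,\mathbb P(u\notin\mathcal G).$$

Dividing by $M$ completes the proof. $\square$

*Proof of Theorem 4.1.* Let $Q:=\lceil\Lambda^3\rceil$. There are points $y_1,\dots,y_Q\in Y$ such that

$$\sup_{y'\in Y}\sum_{i=1}^Q|R(y',y_i)|\le2Q\Lambda^{-\varepsilon}.\tag{7.7}$$

To see this, draw the points independently from $\nu$. By (A3) and Hoeffding's inequality, at a fixed $y'$ the sum exceeds $\frac32Q\Lambda^{-\varepsilon}$ with probability at most $e^{-\Lambda/2}$. Take a union bound over a $\Lambda^{-4}$-net of $Y$. Then pass to all of $Y$ by means of (A2) and the inequality

$$|R(y',y)-R(y'',y)|^2\le2\big(1-R(y',y'')\big).$$

Set $M:=\lceil2\pi Q\Lambda^{-\varepsilon/2}\rceil$. Let $\sigma_i$ be the function of Lemma 7.5 associated with $y_i$, and put

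$$t_i:=\sum_{j>i}\sigma_j,\qquad i=0,\dots,Q.$$

By (7.7) we have $t_0\le\Lambda^{-\varepsilon/2}/\delta=\delta$, so these are level functions. Moreover, $t_Q=0$ and $Q/M\ge\Lambda^{\varepsilon/2}/7$. Applying Lemma 7.5 $Q$ times, and using $\psi(t_0)\le ck^d$, we obtain

$$\psi(0)\le ck^d\exp\big(-p\Lambda^{\varepsilon/2}/7\big)+ck^dQ\,\mathbb P(u\notin\mathcal G).$$

By Lemma 7.3 with $A'$ large,

$$\mathbb P\big(u\notin\mathcal G\text{ or }N_0(u)\neq1\big)\le\mathbb P(u\notin\mathcal G)+\psi(0)\le\tfrac12\Lambda^{-A}.$$

For $u\in\mathcal G$, Lemma 7.4(α) and (G2) show that the essential components at level $0$ are exactly the positive nodal domains on which $\sup u>\eta(u)$. The same argument applies to $-u$, and the theorem follows. $\square$

*Proof of Corollary 4.2.* Rescale time to $Y=[0,1]$, and let $\nu$ be Lebesgue measure. Take $w=0$, $\Lambda=C\max(k,T)$ with $C$ a large constant, and $0<\varepsilon<a\min(1,b)$. Condition (A2) follows from the first bound on $\rho$. The integral in (A3) is at most $cT^{-a}$, which is at most $\Lambda^{-\varepsilon}$ for large $k$. Theorem 4.1 applies. $\square$

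### 7.3. Proofs of the results in Section 3

Theorem 4.1 does not cover a bounded first degree. For that case we use the next lemma, whose second part is a version of the perturbation of Stern (1925).

**Lemma 7.6.** *Fix $d\ge2$ and $k\ge1$.*

(α) *There is $b\in(0,1]$ such that every $f\in\mathcal H_k(d)$ has maximum at least $b\|f\|_\infty$ on each of its positive nodal domains.*

(β) *There is a non-empty open set $O\subset\mathcal H_k(d)\setminus\{0\}$ such that $\{f>0\}$ is connected for all $f\in O$.*

*Proof.* (α) Otherwise, Lemma 7.1 gives harmonics of norm one that tend to zero uniformly on sets of volume bounded below. A subsequential limit is a non-zero harmonic vanishing on a set of positive volume, which is impossible.

(β) Let $f_0:=\operatorname{Re}(x_1+ix_2)^k$ and $o:=(0,0,1,0,\dots,0)$. Let $S$ be the union of $\{f_0\ge b/2\}$ and the $k$ quarter circles from $o$ to the points

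$$\big(\cos(2\pi j/k),\sin(2\pi j/k),0,\dots,0\big),\qquad j=1,\dots,k.$$

Each point of $\{f_0\ge b/2\}$ can be joined, within that set, to one of these $k$ points: first adjust the argument of $x_1+ix_2$, then increase its modulus. Hence $S$ is compact and connected. Also, $f_0>0$ on $S\setminus\{o\}$.

Let $O$ be the open set of harmonics $f$ with $\min_Sf>0$ and $\sup_{\mathbb S^d\setminus S}f<b\|f\|_\infty$. It contains $f_0+s\,c_k(\langle\cdot,o\rangle)$ for small $s>0$. If $f\in O$, every positive nodal domain meets $S$ by (α), so there is only one. $\square$

*Proof of Theorem 3.1.* Exchanging the factors if necessary, assume that $k_2\ge k_1$. Write $u:=Z_{\mathbf k}$, $Y:=\mathbb S^{d_2}$ and $R(y,y'):=c_{k_2}(\langle y,y'\rangle)$.

By (7.1), (2.1) and $D_{k_2}(d_2)\ge k_2$, conditions (A1)–(A3) hold with $w=0$, $\Lambda=k_2$, $\varepsilon=1/2$ and $\nu$ uniform. Theorem 4.1 gives the required bound when $k_1\ge k_0$.

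Now fix $k_1<k_0$. Let $Y_0$ be the open set of $y$ whose slice is not identically zero. The slices take values in a space of dimension at least three and have a non-degenerate law. By Bulinskaya's lemma (Azaïs and Wschebor, 2009), a fixed smooth path in $Y$ almost surely stays in $Y_0$. Joining the points of a countable dense set by such paths, we see that $Y_0$ is almost surely connected.

The projection of a positive nodal domain of $u$ to $Y$ is an open subset of $Y_0$. It is also closed in $Y_0$, by Lemma 7.6(α) and the limiting argument of Lemma 7.4(γ). It therefore equals $Y_0$. Consequently, $\{u>0\}$ is connected as soon as one slice belongs to $O$.

Let $J:=\lfloor D_{k_2}(d_2)^{1/2}/2\rfloor$. By (2.1) and averaging, there are $y_1,\dots,y_J$ such that the matrix $(R(y_i,y_j))$ equals $I+E$, where $E$ has Frobenius norm at most $1/2$. The joint law of the $J$ slices has a density with respect to the law of $J$ independent slices. The second moment of that density is

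$$\det(I-E^2)^{-D_{k_1}(d_1)/2}\le(4/3)^{D_{k_1}(d_1)/2}.$$

A single slice belongs to $O$ with a probability $p_0>0$ that depends only on $k_1$ and $d_1$. By the Cauchy-Schwarz inequality, the probability that none of the $J$ slices belongs to $O$ is at most $c(1-p_0)^{J/2}$. This decays faster than any power of $k_2$. The same argument applies to $-u$, and there are finitely many $k_1<k_0$. The probability bound follows.

Finally, $0$ is almost surely a regular value of $u$, by Bulinskaya's lemma. Since $\mathbb T^{d_1,d_2}$ is simply connected, each component of the nodal hypersurface separates it. The graph with the nodal domains as vertices and these components as edges is thus a tree. The nodal set therefore has $\mathcal N(u)-1$ components. $\square$

*Proof of Proposition 3.2.* Write

$$Z_{\mathbf k}(\theta,y)=f(y)\cos k_1\theta+g(y)\sin k_1\theta,\qquad G:=f+ig.$$

Almost surely, $0$ is a regular value of $G$, and $f,g$ are linearly independent. The set $\{G\ne0\}$ is connected, because its complement is empty or has codimension two.

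Over each point of $\{G\neq0\}$, the positive set consists of $k_1$ arcs. Along a loop on which $G$ has winding number $\ell$, these arcs are shifted cyclically by $\ell$ places. The positive nodal domains correspond to the orbits of these shifts, and the negative ones behave in the same way.

If $d_2=1$, the winding number around the circle is $\pm k_2$, which proves (ii).

If $d_2\ge2$, then $G$ has a zero, as observed by Gichev (2004). Indeed, otherwise $G=|G|e^{i\phi}$ globally, and

$$\operatorname{div}(|G|^2\nabla\phi)=\operatorname{Im}(\overline G\Delta G)=0.$$

Integration against $\phi$ shows that $\phi$ is constant, contradicting linear independence. A small loop around the zero set has winding number $\pm1$, which proves (i). $\square$

*Proof of Corollary 3.3.* Part (i) follows from Theorem 3.1, Proposition 3.2 and the Borel-Cantelli lemma.

For (ii), irrationality implies that the eigenspaces are exactly the spaces $\mathcal H_{k_1}(d_1)\otimes\mathcal H_{k_2}(d_2)$. Each vector of a Haar distributed basis has the law of $Z_{\mathbf k}/\|Z_{\mathbf k}\|_{L^2}$. The dimensions grow polynomially, so the Borel-Cantelli lemma applies with $A$ large. By Weyl's law, the eigenfunctions depending on at most one variable have density zero. $\square$

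### 7.4. Proof of Theorem 5.1

Write $u:=u_{k,w}$ and $\alpha:=w/k$. Multiply the metric of the $i$-th sphere by $k(k+d_i-1)$, so that the total volume is of order $k^n$. From now on, derivatives refer to this metric and to normal coordinates. Set

$$e_1:=u+\Delta_xu,\qquad e_2:=u+\Delta_yu.$$

*Step 1: the law of the derivatives at a point.* Let $\mathcal I$ be the set of multi-indices of order at most three whose entry at the first coordinate of each factor is at most one. It contains all multi-indices of order at most two, except two pure second derivatives. It also contains at least eight of order three.

The rescaled covariances of the components of $u$ converge by (7.2). They converge with all derivatives, since Bernstein's inequality bounds the derivatives uniformly. The variance weights of the components are asymptotically uniform on the square. On the component of bidegree $(j_1,j_2)$, the field $e_i/\alpha$ is obtained by multiplying by $-2(j_i-k)/w+o(1)$.

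Hence the covariance matrix of

$$\big((\partial^au)_{a\in\mathcal I},\ e_1/\alpha,\ e_2/\alpha\big)$$

converges to the Gram matrix of the functions $(i\omega)^a$, $-2s_1$, $-2s_2$, for the uniform law of $(\omega,s)$ on $\mathbb S^{d_1-1}\times\mathbb S^{d_2-1}\times[0,1]^2$. These functions are linearly independent. Indeed, if $P(\omega')+\omega_1\widetilde P(\omega')$ vanishes on a sphere, where $\omega'$ collects the remaining coordinates, then the polynomials $P$ and $\widetilde P$ vanish.

Let $T\in\mathbb R^8$ consist of eight third derivatives indexed by $\mathcal I$. The two missing second derivatives are recovered linearly from $e_1$, $e_2$ and the other variables. For large $k$ we obtain two bounds:

(D1) the joint density of $(u,\nabla u,\nabla^2u,T)$ is at most $c\alpha^{-2}$;

(D2) the joint density of $(u,\nabla u,\nabla^2u)$ is at least $c\alpha^{-2}$ where all its arguments are at most $2\alpha$ in norm.

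In particular, $u$ is almost surely a Morse function, and the Kac-Rice formula applies to its critical points (Azaïs and Wschebor, 2009, Chapter 6).

*Step 2: a typical event.* Fix a small $a>0$ and put $h:=k^a$. The covariance of $u$ is a product satisfying (A1)–(A3), with $\Lambda=2k$ and $\varepsilon=\min(1-\beta,1/2)/2$. Let $\mathcal E$ be the event on which:

- the conclusion of Theorem 4.1 holds;
- $|e_1|,|e_2|\le\alpha h$;
- the derivatives of $u$ of order at most four, along unit speed geodesics, are bounded by $h$.

By Theorem 4.1 and (7.3), $\mathbb P(\mathcal E^c)=O(k^{-A})$ for every $A$.

By Bézout's theorem, $u$ almost surely has at most $k^c$ critical points, and so at most $k^c$ nodal domains. The event $\mathcal E^c$ is therefore negligible in all the expectations below. On $\mathcal E$, the quantity $\mathcal N(u)-2$ counts the nodal domains with $\sup|u|\le\|e_1\|_\infty$. We call these domains *low*.

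*Step 3: the upper bound.* Work on $\mathcal E$. Let $z$ be a maximum point of a positive low domain, and put $m:=u(z)\in(0,\alpha h]$. The Hessian at $z$ is negative semidefinite, with trace $e_1+e_2-2m\ge-4\alpha h$. Hence

$$\|\nabla^2u(z)\|\le4\alpha h.$$

Let $s\in[0,h]$ be the largest third derivative of $u$ at $z$ along a unit speed geodesic. The cubic term is odd, so $|T(z)|\le cs$. Along a maximizing geodesic, Taylor's formula gives

$$u\ge m-2\alpha hr^2+\tfrac18sr^3,\qquad0\le r\le s/h.$$

The right-hand side is always at least $m-76(\alpha h)^3/s^2$. If $s\ge s_0:=(24\alpha)^{1/4}h$, it exceeds $\alpha h$ at $r=s/h$. Since the domain is low, $u$ cannot stay positive up to such a point. We conclude that

$$s<s_0\qquad\text{or}\qquad m\le76(\alpha h)^3/s^2.$$

The pair $(u(z),T(z))$ is thus confined to a subset of $\mathbb R^9$ of Lebesgue measure at most

$$c\,\alpha h\,s_0^8+c\,(\alpha h)^3\int_{|T|\le ch}|T|^{-2}\,dT\le c\,\alpha^3h^9.$$

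The Hessian lies in a set of measure at most $c(\alpha h)^{n(n+1)/2}$, and its determinant is at most $(4\alpha h)^n$ in absolute value. By the Kac-Rice formula and (D1), the expected number of such critical points is at most

$$c\,k^n\,\alpha^{-2}\,(\alpha h)^{n+n(n+1)/2}\,\alpha^3h^9\le k^n\alpha^\gamma h^{c}.$$

Negative low domains are treated in the same way.

*Step 4: the lower bound.* Consider the critical points $z$ with

$$0<u(z)<\frac{\alpha^3}{3h^2},\qquad-2\alpha I\preceq\nabla^2u(z)\preceq-\alpha I.$$

By the Kac-Rice formula and (D2), their expected number is at least

$$c\,k^n\,\alpha^{-2}\,\alpha^{n+n(n+1)/2}\,\alpha^3h^{-2}=c\,k^n\alpha^\gamma h^{-2}.$$

On $\mathcal E$, along each geodesic from such a point, $u$ is strictly decreasing for $0<r\le\alpha/h$. At $r=\alpha/h$ it is at most

$$u(z)-\frac{\alpha^3}{2h^2}+\frac{\alpha^3}{6h^2}<0.$$

So $z$ is the only critical point of its nodal domain, and it is the maximum point there. That domain is low, because $e_1(z)\le u(z)-2\alpha$ implies $\|e_1\|_\infty>u(z)$. Distinct points $z$ therefore give distinct low domains.

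Steps 3 and 4 show that, for large $k$,

$$k^n\alpha^\gamma h^{-c}\le\mathbb E\,\mathcal N(u)-2\le k^n\alpha^\gamma h^{c},$$

where $c$ depends only on $n$. Since $\alpha=k^{\beta-1+o(1)}$ and $a$ is arbitrary, the asymptotic formula follows. Finally, $u$ has mean zero over $\mathbb T^{d_1,d_2}$, so $\mathcal N(u)\ge2$ almost surely. Markov's inequality then gives the statement below the threshold. $\square$
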